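# 1-Bit Compressive Sensing Discloses Individual Gradients in Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) over the air, the server receives only a sum of the workers' signals, which is often taken to hide their individual updates. This paper shows that 1-bit compressive sensing (CS) removes this protection. Suppose that $U$ workers send the signs of $S$ common Gaussian measurements of their $\kappa$-sparse gradients. From one noisy superposition, the server can list the directions of all $U$ gradients with error $\tilde O(\kappa(U+1/\mathrm{SNR})/S)$. We prove that this error is minimax optimal up to logarithms. The gradients may share supports and be arbitrarily close, provided that no two are nearly opposite. The guarantee extends to unequal data sizes. We also prove a dimension-free matching inequality for sums of sign functions. It gives the same rate for the average error when the gradients depend on the measurement matrix. Up to logarithms, the rule $S\ge\kappa U$ proposed for reliable aggregation is therefore also the threshold for individual disclosure.

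**Index Terms.** Federated learning, analog aggregation, 1-bit compressive sensing, privacy leakage, minimax error.

## I. Introduction

In FL, workers keep their data and send gradients to a parameter server (PS). An individual gradient is still sensitive, since its direction alone can suffice to reconstruct training images [2]. It is therefore desirable that the PS see only an aggregate. A wireless multiple access channel provides one by adding the transmitted waveforms. The privacy benefits of linear aggregation have been quantified in [3], [4].

To shorten the transmissions, Fan, Wang, Huo and Tian [1] proposed one-bit CS analog aggregation (OBCSAA). Each of $U$ workers keeps $\kappa$ gradient entries, applies a common Gaussian matrix with $S\ge\kappa U$ rows, and sends the signs. Every worker discards information, so one might expect this scheme to reveal less than linear aggregation. However, a sum of signs is not a function of the sum of the gradients. We ask *how accurately the PS can recover the individual gradients from it*.

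Several lines of work are related. Below, $\tilde O$ and $\tilde\Theta$ hide logarithmic factors. For one worker, the optimal error is $\tilde\Theta(\kappa/S)$ [5]. Superposed nonlinear measurements of a single common source were treated in [6].

The closest model is a mixture of linear classifiers, in which each query returns the sign from one random component. In [7], all $U$ sparse components are recovered to error $\varepsilon$ from $\tilde O(U^6\kappa^3+U^3\kappa/\varepsilon)$ designed queries in two adaptive stages, or from $\tilde O(U^{U+3}\kappa^{U+2}/\varepsilon)$ queries in one stage. Each component must have a coordinate that no other uses. For Gaussian queries, identifiability and polynomial sample bounds are known under pairwise separation [8], [9].

Compressive clustering also recovers points from averaged nonlinear features. For $U$ separated points in dimension $d$, it uses $\tilde O(U^2d)$ Fourier features [10], [11], or a number linear in $U$ with a higher power of $d$ [12]. Finally, experiments in [13] show that sums of coordinatewise signs help gradient inversion.

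These works leave three questions open for OBCSAA. The first is whether a number of measurements linear in $\kappa U$ can expose every worker, without designed rows or separation. The second is whether this persists when the matrix is reused, so that later gradients depend on it. The third is how much protection the other workers and the channel noise provide. Our contributions answer them.

- We give a decoder that exposes every worker holding at least a fraction $p$ of the data, with error $\tilde O\big(\frac{\kappa}{S}(\frac1p+\frac{\tau^2}{p^2})\big)$. Here $\tau$ is the noise level of the received average (Theorem 1).
- For equal weights, we obtain the same rate for the average error simultaneously over all inputs (Theorem 2). The main tool bounds an optimal matching by the second moment of a sum of signs, in any dimension and without separation (Lemma 3).
- We prove a matching lower bound (Theorem 3). For equal weights, the minimax error is
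$$\tilde\Theta\Big(\min\Big\{1,\ \frac{\kappa\,(U+1/\mathrm{SNR})}{S}\Big\}\Big).\tag{1}$$

Access to exact sums would save a factor of about $U^2$ in the bounds of [7]. Those schemes would still need designed rows and the support condition, and either adaptivity or a cost exponential in $U$. Our results need none of these. They concern the information available to the PS, and our decoders do not run in polynomial time when $\kappa$ grows.

Section II describes the model. Section III analyzes the leakage, and Section IV gives the lower bound. Section V evaluates the consequences, and Section VI concludes. The proofs are in the appendices.

## II. System Model

We consider one round of OBCSAA with $U$ scheduled workers. The PS follows the protocol and then examines what it has received.

### A. FL Model

Worker $i$ holds $K_i$ samples and computes a nonzero local gradient $\mathbf g_i\in\mathbb R^D$. Its aggregation weight is $p_i=K_i/\sum_jK_j$.

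### B. Analog Aggregation Transmission Model

*1) Sparsification:* Worker $i$ keeps the $\kappa$ entries of $\mathbf g_i$ of largest magnitude. Let $\mathbf x_i$ be the resulting vector scaled to unit Euclidean norm. It belongs to the set $\Sigma_\kappa$ of unit vectors with at most $\kappa$ nonzero entries.

*2) Dimension Reduction and Quantization:* The common matrix $\boldsymbol\Phi$ has independent rows $\mathbf a_1,\dots,\mathbf a_S\sim\mathcal N(0,\mathbf I_D)$. Worker $i$ sends $\operatorname{sign}(\boldsymbol\Phi\mathbf x_i)$, where $\operatorname{sign}(0)=1$.

*3) Transmission:* After the channel inversion and post-processing of [1], the PS holds
$$y_s=f(\mathbf a_s)+\tau z_s,\qquad f(\mathbf a)=\sum_{i=1}^Up_i\operatorname{sign}\langle\mathbf a,\mathbf x_i\rangle,\qquad s=1,\dots,S.\tag{2}$$
The $z_s$ are independent standard Gaussians, independent of $\boldsymbol\Phi$. The noise level is $\tau=\sigma/(b\sum_jK_j)$, where $\sigma^2$ is the channel noise variance and $b$ is the power scaling factor. For equal weights, the received signal-to-noise ratio of one worker is $\mathrm{SNR}=(U\tau)^{-2}$.

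*4) Reconstruction:* From $(\boldsymbol\Phi,\mathbf y)$, the PS outputs an unlabeled list of at most $U$ vectors. With equal weights, (2) is invariant under permuting the workers, so labels cannot be recovered.

## III. The Leakage Analysis

Throughout, $D,S\ge2$, $\delta\in(0,1/2]$, and $L=\log(DS/\delta)$. Logarithms are natural unless marked otherwise. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. For functions of a Gaussian row $\mathbf a$, we write $P$ and $\mathbb E$ for probability and expectation, and $P_n$ for the empirical average over the first $n$ rows.

### A. Basic Assumptions

**Assumption 1 (no opposite gradients):** For some $\gamma\in(0,2]$, we have $\|\mathbf x_i+\mathbf x_j\|\ge\gamma$ for all $i,j$.

Some such condition is necessary, because opposite gradients of equal weight cancel in (2). If the pairwise inner products are nonnegative, it holds with $\gamma=\sqrt2$.

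**Assumption 2 (fresh matrix):** The gradients and weights are fixed independently of $\boldsymbol\Phi$ and $\mathbf z$.

This holds in the first round, and in every round if $\boldsymbol\Phi$ is redrawn. It is dropped in Section III-C.

### B. Leakage With a Fresh Matrix

The function $f$ jumps across each hyperplane $\mathbf x_i^\perp$, a feature also used in [9]. We first construct a filter that detects such a jump. For $p,\varepsilon\in(0,1]$, set
$$\lambda=4\sqrt{\log(256/p)},\qquad \eta=\frac{\varepsilon}{4\lambda},\qquad \varphi(u)=e^{-(u-\lambda)^2/2}-e^{-(u+\lambda)^2/2},\qquad J=\int_0^\infty\frac{\varphi(u)}u\,du,$$
and define
$$\psi(u)=\frac{\pi}{\varepsilon J}\sin\Big(\frac{\lambda u}{\varepsilon}\Big)e^{-(\varepsilon^{-2}-1)u^2/2},\qquad k(\mathbf x,\mathbf v)=\mathbb E\big[\psi(\langle\mathbf a,\mathbf x\rangle)\operatorname{sign}\langle\mathbf a,\mathbf v\rangle\big].$$

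**Lemma 1.** *For unit vectors $\mathbf x,\mathbf v$ and $G\sim\mathcal N(0,1)$:*

1. *$k(\mathbf x,\mathbf v)\ge7/8$ if $\|\mathbf x-\mathbf v\|\le\eta$.*
2. *$k(\mathbf x,\mathbf v)\le p/8$ if $\|\mathbf x-\mathbf v\|\ge\varepsilon$, and $k(\mathbf x,\mathbf v)\ge-p/8$ if $\|\mathbf x+\mathbf v\|\ge\varepsilon$.*
3. *$\|\psi\|_\infty\le\pi\lambda/\varepsilon$ and $\mathbb E\psi(G)^2\le\pi^2\lambda^2/\varepsilon$.*

*Proof.* See Appendix A. ∎

The score
$$T(\mathbf x)=\mathbb E[f(\mathbf a)\psi(\langle\mathbf a,\mathbf x\rangle)]=\sum_ip_i\,k(\mathbf x,\mathbf x_i)$$
is thus large near workers of weight at least $p$ and small away from all workers. When it is estimated by a sample average, the other workers act as interference. We cancel most of this interference before locating any of them.

Let $\mathcal F$ be the set of all finite convex combinations of the functions $\operatorname{sign}\langle\cdot,\mathbf x\rangle$ with $\mathbf x\in\Sigma_\kappa$. The next lemma follows the sampling argument for margin bounds in [14]; see also [15].

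**Lemma 2.** *Let $1\le n\le S$. With probability at least $1-\delta/4$, every difference $h$ of two members of $\mathcal F$ satisfies*
$$\mathbb Eh^2\le72P_nh^2+C\kappa L^3/n,\tag{3}$$
$$\mathbb E\big[h^2\mathbf 1\{|h|>6t_0\}\big]\le C\kappa L^3/n\quad\text{whenever } t_0\ge\max_{s\le n}|h(\mathbf a_s)|.\tag{4}$$

*Proof.* See Appendix B. ∎

Algorithm 1 fits $f$ on half of the rows and corrects the fitted score on the other half, as in debiased estimation [16].

---

**Algorithm 1: Listing the individual gradients**

**Input:** $\boldsymbol\Phi,\mathbf y,p,\varepsilon$. Put $n=\lfloor S/2\rfloor$, and fix an $\eta$-net $\mathcal V\subset\Sigma_\kappa$ with $|\mathcal V|\le(3D/\eta)^\kappa$.

1. Using only the first $n$ rows, choose $\hat f\in\mathcal F$ minimizing $\max_{s\le n}|y_s-\hat f(\mathbf a_s)|$.
2. For each $\mathbf x\in\mathcal V$, compute
$$\hat T(\mathbf x)=\mathbb E[\hat f(\mathbf a)\psi(\langle\mathbf a,\mathbf x\rangle)]+\frac1n\sum_{s=n+1}^{2n}\big(y_s-\hat f(\mathbf a_s)\big)\psi(\langle\mathbf a_s,\mathbf x\rangle).$$
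3. Return a maximal subset of $\{\mathbf x\in\mathcal V:\hat T(\mathbf x)\ge p/2\}$ whose pairwise distances are at least $2\varepsilon$.

---

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $p,\varepsilon\in(0,1]$, let Assumptions 1 and 2 hold with $\gamma\ge2\varepsilon$, and suppose that*
$$S\ge C_0\,\frac{\kappa L^3}{\varepsilon}\Big(\frac1p+\frac{\tau^2}{p^2}\Big).\tag{5}$$
*Then, with probability at least $1-\delta$, Algorithm 1 returns at most $U$ vectors, each within $\varepsilon$ of some $\mathbf x_j$, and every $\mathbf x_i$ with $p_i\ge p$ is within $3\varepsilon$ of a returned vector.*

*Proof.* See Appendix C. ∎

*Remark 1.* The algorithm does not use $U$, $\tau$ or the individual weights. Step 1 is a linear program over $(DS)^{O(\kappa)}$ sign patterns, whatever the number of workers. Without this step, the same proof gives $1/p^2$ in place of $1/p$, which is quadratic in $U$ for equal weights.

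### C. Leakage With a Reused Matrix

If $\boldsymbol\Phi$ is fixed before training, later gradients depend on it and sample splitting is no longer valid. We instead show that a sum of signs can be small in mean square only if its terms nearly cancel in pairs.

**Lemma 3.** *Let $m\ge2$ be even and let $\mathbf v_1,\dots,\mathbf v_m$ be unit vectors in any dimension. There is a partition $\mathcal M$ of $\{1,\dots,m\}$ into pairs such that*
$$\sum_{\{j,l\}\in\mathcal M}\|\mathbf v_j+\mathbf v_l\|\le C\log^2(m)\;\mathbb E\Big(\sum_{j=1}^m\operatorname{sign}\langle\mathbf a,\mathbf v_j\rangle\Big)^2.\tag{6}$$

*Proof.* See Appendix D. ∎

*Remark 2.* The expectation in (6) is a multiple of the squared hemisphere discrepancy studied in [17]. Classical lower bounds for such energies use the separation of the points and depend on the dimension [18]. Inequality (6) uses neither. It is tight up to the logarithms for a single pair together with any number of exactly cancelling pairs. Matching along nested random partitions, which the proof uses, goes back to [19], [20].

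For equal weights, let $(\hat{\mathbf x}_1,\dots,\hat{\mathbf x}_U)$ be any minimizer over $\Sigma_\kappa^U$ of
$$\sum_{s=1}^S\Big(y_s-\frac1U\sum_{i=1}^U\operatorname{sign}\langle\mathbf a_s,\hat{\mathbf x}_i\rangle\Big)^2.\tag{7}$$

**Theorem 2.** *Let $p_i=1/U$ for all $i$. With probability at least $1-\delta$ over $(\boldsymbol\Phi,\mathbf z)$, the following holds simultaneously for all inputs satisfying Assumption 1. After a suitable reordering of the $\hat{\mathbf x}_i$,*
$$\frac1U\sum_{i=1}^U\|\mathbf x_i-\hat{\mathbf x}_i\|\le\frac{CL^3\log^2(2U)}{\gamma}\cdot\frac{\kappa\,(U+U^2\tau^2)}{S}.\tag{8}$$

*Proof.* See Appendix E. ∎

*Remark 3.* Theorem 1 controls the error of every worker. Theorem 2 controls the average error, but its correspondence is one-to-one and so accounts for multiplicities.

## IV. The Minimum Error of Individual Reconstruction

We now show that neither the term $U$ nor the noise term can be improved beyond logarithms. The bound concerns the average distance from a worker to the list, which both theorems above control.

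**Theorem 3.** *Let $p_i=1/U$, $\kappa\ge2$, $D\ge\kappa U$ and $\tau\ge0$. For every decoder that returns a nonempty list $\mathcal L$ of at most $U$ vectors, there are fixed $\mathbf x_1,\dots,\mathbf x_U\in\Sigma_\kappa$, with pairwise inner products at least $3/4$, such that*
$$\mathbb E\,\frac1U\sum_{i=1}^U\operatorname{dist}(\mathbf x_i,\mathcal L)\ge c\min\Big\{1,\ \frac\kappa S\Big(\frac{U}{\log^{3/2}(2U)}+U^2\tau^2\Big)\Big\}.\tag{9}$$
*The expectation is over $\boldsymbol\Phi$, $\mathbf z$ and any randomness of the decoder.*

*Proof.* See Appendix F. ∎

Combining Theorem 3 with Theorem 1 for $p=1/U$ and $\delta=1/S$ proves (1) for $\kappa\ge2$ and $D\ge\kappa U$, over gradients with nonnegative pairwise inner products. When (5) would require $\varepsilon>1/2$, the trivial error bound $2$ suffices.

## V. Evaluation

We compare (1) analytically with three benchmarks.

*Linear aggregation.* Suppose that the workers send $\boldsymbol\Phi\mathbf x_i$ without quantization. Let half of them hold $(\mathbf e_1+\mathbf e_j)/\sqrt2$ and the other half $(\mathbf e_1-\mathbf e_j)/\sqrt2$, for some $j\ge2$. The received signal carries no information about $j$, however large $S$ is. With quantization, Theorem 1 recovers $j$. Thus quantizing before summation reveals information that the exact sum hides.

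*Time division.* A worker with $S/U$ noiseless channel uses of its own is reconstructed with error $\tilde\Theta(\kappa U/S)$ [5]. This agrees with (1) whenever $\mathrm{SNR}\ge1/U$. In this range, superposition hides who sent which gradient, but changes the minimax accuracy only by logarithms.

*A lone worker.* Once $S$ exceeds $\kappa U$ by a sufficient logarithmic factor, keeping the error constant requires $1/\mathrm{SNR}$ of order $S/\kappa$, up to logarithms. A worker transmitting alone needs the same noise level.

We have not optimized the constants or the logarithms, and we make no numerical claim about the experiments in [1]. Whether (1) can be attained in polynomial time remains open. For the related mixture model, superpolynomial statistical query lower bounds are known [9].

## VI. Conclusion

We determined, up to logarithms, how accurately one round of 1-bit CS over the air discloses the individual gradient directions. Error $\varepsilon$ takes $\tilde\Theta(\kappa(U+1/\mathrm{SNR})/\varepsilon)$ channel uses. The other workers protect a given worker only as much as Gaussian noise of the same total power would. Information-theoretic privacy in this scheme therefore cannot rest on superposition alone.

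## Appendix A: Proof of Lemma 1

Note that $\lambda>9$ and $\varphi(u)=e^{-(u-\lambda)^2/2}(1-e^{-2\lambda u})\ge0$ for $u\ge0$. On $[\lambda-1,\lambda+1]$ we have $\varphi\ge1/2$, so $J\ge1/\lambda$. Part 3 follows, since
$$\mathbb Ee^{-(\varepsilon^{-2}-1)G^2}=(2\varepsilon^{-2}-1)^{-1/2}\le\varepsilon.$$

Let $\theta$ be the angle between $\mathbf x$ and $\mathbf v$, and put $G=\langle\mathbf a,\mathbf x\rangle$. For $0<\theta<\pi/2$,
$$\mathbb E[\operatorname{sign}\langle\mathbf a,\mathbf v\rangle\mid G]=\operatorname{erf}\Big(\frac{G}{\sqrt2\tan\theta}\Big)=\frac2\pi\int_0^\infty\frac{\sin(\omega G)}{\omega}e^{-\omega^2\tan^2\theta/2}\,d\omega.$$
The Fourier transform of a Gaussian gives $\mathbb E[\psi(G)\sin(\omega G)]=\pi\varphi(\varepsilon\omega)/(2J)$. Fubini's theorem applies because $|\sin(\omega G)/\omega|\le|G|$, and it yields
$$k(\mathbf x,\mathbf v)=\int_0^\infty\exp\Big(-\frac{u^2\tan^2\theta}{2\varepsilon^2}\Big)\frac{\varphi(u)}{Ju}\,du.\tag{10}$$
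By continuity, (10) also holds at $\theta=0$. The factor $\varphi(u)/(Ju)$ is a probability density. Since $k$ is odd in $\mathbf v$, we have $k\le0$ for $\theta\ge\pi/2$.

If $\|\mathbf x-\mathbf v\|\le\eta$, then $\tan\theta\le1.01\eta$. Using $1-e^{-t}\le t$ and $\int_0^\infty u\varphi(u)\,du=\sqrt{2\pi}\lambda$, we get
$$1-k\le\frac{\sqrt{2\pi}\,\lambda^2\tan^2\theta}{2\varepsilon^2}<\frac18.$$
This proves part 1.

If $\|\mathbf x-\mathbf v\|\ge\varepsilon$ and $\theta<\pi/2$, then $\tan\theta\ge\varepsilon$. For $u\le\lambda/2$ we have $\varphi(u)/u\le2\lambda e^{-\lambda^2/8}$. Splitting (10) at $\lambda/2$ gives
$$k\le(\lambda^3+1)e^{-\lambda^2/8}\le32e^{-\lambda^2/16}=p/8.$$
Replacing $\mathbf v$ by $-\mathbf v$ completes part 2. ∎

## Appendix B: Proof of Lemma 2

Let $\mathcal B=\{\pm\operatorname{sign}\langle\cdot,\mathbf x\rangle:\mathbf x\in\Sigma_\kappa\}$. Homogeneous halfspaces on a fixed support have VC dimension at most $\kappa$. By Sauer's lemma, $\mathcal B$ has at most
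$$\Pi=2D^\kappa(2S+1)^\kappa$$
patterns on any $2S$ points, and $\log\Pi\le C\kappa L$.

We use the following consequence of the relative deviation inequality [21, Theorem 5.1]. If a class of sets has at most $M$ traces on any $2n$ points, then with probability at least $1-\alpha$ all its members $A$ satisfy
$$P(A)\le2P_n(A)+\frac{4\log(4M/\alpha)}n.\tag{11}$$

For each $t=2^{-j}\in[1/n,1]$, put $N=\lceil8t^{-2}\log(2n)\rceil$. Consider the sets $\{|g|>2t\}$, where $g$ is $2/N$ times a sum of $N$ members of $\mathcal B$. They have at most $\Pi^N$ traces. Apply (11) with $\alpha=\delta/(4+4\log_2n)$ and take a union bound over $t$. With probability at least $1-\delta/4$, all these $t$ and $g$ satisfy
$$P(|g|>2t)\le2P_n(|g|>2t)+\frac{C\kappa L^2}{nt^2}.\tag{12}$$

Work on this event and fix $h$. The function $h/2$ is a convex combination of members of $\mathcal B$. Draw the $N$ terms of $g$ independently from that combination. By Hoeffding's inequality, at each fixed point $|g-h|\ge t$ has probability at most $2e^{-Nt^2/8}\le1/n$. Hence
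$$P(|h|>3t)\le\mathbb E_gP(|g|>2t)+\frac1n,\qquad\mathbb E_gP_n(|g|>2t)\le P_n(|h|>t)+\frac1n.$$
Combine these with (12), and round a general $t\in[1/n,1]$ up to a power of two. This gives
$$P(|h|>6t)\le2P_n(|h|>t)+\frac{C\kappa L^2}{nt^2},\qquad\frac1n\le t\le1.\tag{13}$$

Since $|h|\le2$, we have
$$\mathbb Eh^2=72\int_0^1tP(|h|>6t)\,dt,\qquad\mathbb E[h^2\mathbf 1\{|h|>6t_0\}]=72\int_0^1tP\big(|h|>6\max\{t,t_0\}\big)\,dt.$$
In both integrals, the range $t<1/n$ contributes at most $36/n^2$, and the last term of (13) contributes at most $C\kappa L^3/n$. The empirical term contributes at most $72P_nh^2$ to the first integral and vanishes in the second. This proves (3) and (4), the latter being trivial if $t_0>1$. ∎

## Appendix C: Proof of Theorem 1

Condition (5) implies $S\ge1/(p\varepsilon)$. Hence $\lambda^2\le CL$ and $\ell:=\log(8|\mathcal V|/\delta)\le C\kappa L$.

With probability at least $1-\delta/2$, the conclusion of Lemma 2 holds and $\max_{s\le n}|z_s|\le C\sqrt L$. Condition on such a realization of the first $n$ measurements, and put $h=f-\hat f$. Since $f$ is a candidate in Step 1,
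$$\max_{s\le n}|h(\mathbf a_s)|\le2\tau\max_{s\le n}|z_s|\le t_0:=C\tau\sqrt L.$$
Write $\psi_{\mathbf x}=\psi(\langle\cdot,\mathbf x\rangle)$. By (4) and Lemma 1,
$$\mathbb E[h^2\psi_{\mathbf x}^2]\le36t_0^2\,\mathbb E\psi_{\mathbf x}^2+\|\psi\|_\infty^2\frac{C\kappa L^3}n\le C\Big(\frac{\tau^2L^2}\varepsilon+\frac{\kappa L^4}{n\varepsilon^2}\Big).\tag{14}$$
The error of the score is
$$\hat T(\mathbf x)-T(\mathbf x)=\frac1n\sum_{s=n+1}^{2n}\big(h(\mathbf a_s)\psi_{\mathbf x}(\mathbf a_s)-\mathbb E[h\psi_{\mathbf x}]\big)+\frac1n\sum_{s=n+1}^{2n}\tau z_s\psi_{\mathbf x}(\mathbf a_s).$$

We use Bernstein's inequality [22, Theorem 2.10]. If $\mathbb E|\xi|^q\le\frac{q!}2vB^{q-2}$ for all integers $q\ge2$, then an average of $n$ independent copies of $\xi$ is within $\sqrt{2v\ell/n}+B\ell/n$ of its mean, except with probability $2e^{-\ell}$. For the first sum, take $v$ from (14) and $B=2\|\psi\|_\infty$. For the second, take $v=\tau^2\mathbb E\psi_{\mathbf x}^2$ and $B=\tau\|\psi\|_\infty$.

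By a union bound, except with a further probability $\delta/2$,
$$\max_{\mathbf x\in\mathcal V}|\hat T(\mathbf x)-T(\mathbf x)|\le C\big(\tau\sqrt A+(1+\tau)A\big),\qquad A=\frac{\kappa L^3}{S\varepsilon}.$$
Condition (5) says that $A\le p^2/(C_0(p+\tau^2))$. Therefore $\tau\sqrt A\le p/\sqrt{C_0}$ and $A\le p/C_0$. Also $\tau A\le p/C_0$, because $p+\tau^2\ge2\tau\sqrt p$. For large $C_0$, the score error is thus at most $p/4$.

If $\mathbf x\in\mathcal V$ is at distance at least $\varepsilon$ from all workers, then $T(\mathbf x)\le p/8$, so $\mathbf x$ fails the threshold $p/2$. Every returned vector is therefore at distance less than $\varepsilon$ from a worker. Two returned vectors cannot share such a worker, so there are at most $U$ of them.

If $p_i\ge p$, choose $\mathbf x\in\mathcal V$ within $\eta$ of $\mathbf x_i$. For all $j$ we have $\|\mathbf x+\mathbf x_j\|\ge\gamma-\eta\ge\varepsilon$. Lemma 1 gives $T(\mathbf x)\ge7p/8-p/8=3p/4$, so $\mathbf x$ passes the threshold. By maximality, a returned vector lies within $2\varepsilon$ of $\mathbf x$, and hence within $3\varepsilon$ of $\mathbf x_i$. ∎

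## Appendix D: Proof of Lemma 3

Put $\rho_{jl}=\langle\mathbf v_j,\mathbf v_l\rangle$ and $\theta_{jl}=\arccos\rho_{jl}$. A Gaussian hyperplane separates $\mathbf v_j$ and $\mathbf v_l$ with probability $\theta_{jl}/\pi$. The expectation in (6) therefore equals $\frac2\pi\sum_{j,l}\arcsin\rho_{jl}$. Let $E$ be any strictly larger number.

*Random partitions.* Let independent Gaussian vectors arrive at the times of a Poisson process of rate $\pi$. Let $w_j(t)$ be the word formed by the signs of their inner products with $\mathbf v_j$ up to time $t$. Call distinct $j,l$ *compatible at time $t$* if $w_j(t)=-w_l(t)$. Such a pair is also compatible at all earlier times. Define
$$Z(t)=\sum_{j,l}\big(\mathbf 1\{w_j(t)=w_l(t)\}-\mathbf 1\{w_j(t)=-w_l(t)\}\big).$$

We claim that every maximal matching of compatible pairs leaves at most $Z(t)$ indices unmatched. Before the first arrival, all pairs are compatible, $m$ is even, and $Z(t)=0$. Afterwards, let $n_w$ count the indices with word $w$. The compatibility graph is a disjoint union of complete bipartite graphs, one for each unordered pair $\{w,-w\}$. The number of unmatched indices is
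$$\sum_{\{w,-w\}}|n_w-n_{-w}|\le\sum_{\{w,-w\}}(n_w-n_{-w})^2=Z(t),$$
because the counts are integers. This proves the claim, and shows that $Z(t)$ is a nonnegative integer.

*The mean of $Z(t)$.* The two indicators defining $Z(t)$ have means $e^{-t\theta_{jl}}$ and $e^{-t(\pi-\theta_{jl})}$. Hence
$$\mathbb EZ(t)=2e^{-\pi t/2}\sum_{j,l}\sinh(t\arcsin\rho_{jl}).$$
Write $\sinh(t\arcsin\rho)=\sum c_q\rho^q$ and $\arcsin\rho=\sum\alpha_q\rho^q$, with sums over odd $q$. The first function solves $(1-\rho^2)u''-\rho u'=t^2u$, and the second solves the same equation with right side zero. Thus $c_1=t$, $\alpha_1=1$, and
$$c_{q+2}=\frac{q^2+t^2}{(q+1)(q+2)}c_q,\qquad\alpha_{q+2}=\frac{q^2}{(q+1)(q+2)}\alpha_q.$$
It follows that
$$0\le\frac{c_q}{\alpha_q}\le t\prod_{i\text{ odd}}\Big(1+\frac{t^2}{i^2}\Big)=t\cosh\frac{\pi t}2.$$
Both series converge absolutely on $[-1,1]$. Moreover, $\sum_{j,l}\rho_{jl}^q=\|\sum_j\mathbf v_j^{\otimes q}\|^2\ge0$. We may therefore compare the series term by term, which gives
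$$\mathbb EZ(t)\le2t\sum_{j,l}\arcsin\rho_{jl}\le\pi tE.\tag{15}$$

*The matching.* Put $M=\lceil\log_2m\rceil$, $\Lambda=\log(4m^2(M+1))$, and $t_i=2^i/(4\pi E)$ for $0\le i\le M$. Each of the following fails with probability at most $1/4$:

- $Z(t_0)=0$.
- $\sum_{i=1}^MZ(t_i)/t_i\le4\pi ME$.
- For every $i$, each pair compatible at time $t_i$ satisfies $\|\mathbf v_j+\mathbf v_l\|\le\Lambda/t_i$.

The first two statements follow from (15) and Markov's inequality. The third follows from a union bound, since a pair is compatible with probability $e^{-t_i(\pi-\theta_{jl})}\le e^{-t_i\|\mathbf v_j+\mathbf v_l\|}$. Fix an outcome on which all three hold.

Take a maximal matching at time $t_M$. Extend it to a maximal matching at time $t_{M-1}$, and continue down to $t_0$, where it becomes perfect. At most $m/2$ pairs are formed at time $t_M$, and at most $Z(t_i)/2$ are added at time $t_{i-1}$. The total cost is at most
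$$\frac{m\Lambda}{2t_M}+\sum_{i=1}^M\frac{Z(t_i)}2\cdot\frac{\Lambda}{t_{i-1}}\le(2+4M)\pi\Lambda E\le C\log^2(m)\,E.$$
There are finitely many matchings, so we may let $E$ decrease to the expectation in (6). ∎

## Appendix E: Proof of Theorem 2

Let $h$ be $f$ minus the function fitted in (7), and put $\mathbf u=(h(\mathbf a_s))_{s\le S}$. Optimality gives $\|\mathbf u+\tau\mathbf z\|^2\le\|\tau\mathbf z\|^2$, so $\|\mathbf u\|^2\le2\tau|\langle\mathbf z,\mathbf u\rangle|$.

Given $\boldsymbol\Phi$, the vector $\mathbf u$ takes at most $\Pi^{2U}$ values over all inputs and outputs, with $\Pi$ as in Appendix B. By a Gaussian union bound, with probability at least $1-\delta/2$ all these values satisfy $|\langle\mathbf z,\mathbf u\rangle|\le C\sqrt{U\kappa L}\,\|\mathbf u\|$. Hence $\|\mathbf u\|^2\le C\tau^2U\kappa L$. Together with (3) for $n=S$, this shows that with probability at least $1-\delta$, for all inputs,
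$$\mathbb Eh^2\le C\kappa L^3(1+U\tau^2)/S.\tag{16}$$

Apply Lemma 3 to $\mathbf x_1,\dots,\mathbf x_U,-\hat{\mathbf x}_1,\dots,-\hat{\mathbf x}_U$. Their sum of signs equals $Uh$ almost surely. We obtain a matching of cost $W\le C\log^2(2U)\,U^2\,\mathbb Eh^2$.

A pair $\{\mathbf x_i,-\hat{\mathbf x}_j\}$ costs $\|\mathbf x_i-\hat{\mathbf x}_j\|$, and we keep all such pairs. Suppose that $q$ other pairs consist of two true vectors. By Assumption 1, they contribute at least $q\gamma$ to $W$. Exactly $2q$ true vectors and $2q$ estimates remain, and pairing these arbitrarily costs at most $4q$. The resulting bijection has total error at most $4W/\gamma$. Dividing by $U$ and using (16) gives (8). ∎

## Appendix F: Proof of Theorem 3

*A random input.* Put $d=\kappa-1$ and let $r\in(0,1/2]$. Give each worker its own block of $d$ coordinates, excluding the first coordinate. Set
$$\mathbf x_i=\sqrt{1-r^2}\,\mathbf e_1+\frac r{\sqrt d}\,\boldsymbol\xi_i,$$
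where $\boldsymbol\xi_i$ has independent uniform signs on block $i$ and zeros elsewhere. Distinct workers have inner product $1-r^2\ge3/4$. Let $R$ be the left side of (9), averaged over $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_U)$. It suffices to bound $R$ from below.

*From a list to the signs.* Let $\mathcal C_i$ be the set of possible values of $\mathbf x_i$. Points in different sets $\mathcal C_i$ are at distance $\sqrt2r$. Points in the same set that differ in a fraction $\zeta$ of their signs are at distance $2r\sqrt\zeta\ge r\zeta$.

Round each member of $\mathcal L$ to a nearest point of $\bigcup_i\mathcal C_i$. The new list $\mathcal L'$ satisfies $\operatorname{dist}(\mathbf x_i,\mathcal L')\le2\operatorname{dist}(\mathbf x_i,\mathcal L)$. If $\mathcal C_i$ contains exactly one member of $\mathcal L'$, use its signs to estimate $\boldsymbol\xi_i$. Otherwise, guess. Let $\zeta_i$ be the fraction of wrong signs.

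If $\mathcal C_i$ contains one member, then $\operatorname{dist}(\mathbf x_i,\mathcal L')\ge r\zeta_i$. If it contains none, this distance is at least $r$. Since $|\mathcal L'|\le U$, there are no more sets with several members than sets with none. Therefore
$$\sum_i\zeta_i\le\frac2r\sum_i\operatorname{dist}(\mathbf x_i,\mathcal L'),$$
and the average error probability of the $Ud$ signs is at most $4R/r$.

If $R\le r/16$, this probability is at most $1/4$. Fano's inequality for independent bits and the concavity of the binary entropy $H_2$ then give
$$I(\boldsymbol\xi;\mathbf y\mid\boldsymbol\Phi)\ge Ud\big(\log2-H_2(1/4)\big)>Ud/8.\tag{17}$$

*The information in one channel use.* The outputs are independent given $(\boldsymbol\xi,\boldsymbol\Phi)$. Hence $I(\boldsymbol\xi;\mathbf y\mid\boldsymbol\Phi)\le SI_1$, where $I_1=I(\boldsymbol\xi;y\mid\mathbf a)$ refers to a single row.

Let $G$ be the first coordinate of $\mathbf a$, and let $N$ count the workers whose transmitted sign differs from $\operatorname{sign}G$. Then
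$$y=\operatorname{sign}(G)(1-2N/U)+\tau z,\qquad\mathbb EN=\frac{U\arcsin r}\pi\le\frac{Ur}2.$$
Given $\mathbf a$, the count $N$ is a sum of independent Bernoulli variables, so its variance is at most its mean. For $\tau>0$, the Gaussian channel bound gives
$$I_1\le\frac12\,\mathbb E\log\Big(1+\frac{4\operatorname{Var}(N\mid\mathbf a)}{U^2\tau^2}\Big)\le\frac r{U\tau^2}.\tag{18}$$

For every $\tau\ge0$, we also have $I_1\le H(N\mid\mathbf a)\le H(N\mid G)$. The Gaussian tail bound gives $\mathbb E[N\mid G]\le Ue^{-G^2/(4r^2)}$. A nonnegative integer variable of mean $\mu$ has entropy at most that of the geometric law with this mean, namely
$$\log(1+\mu)+\mu\log(1+1/\mu)\le\min\{1+\log(1+\mu),\ 2\sqrt\mu\}.$$
Put $g_0=2r\sqrt{\log(2U)}$. Use the first bound when $|G|\le g_0$. Otherwise use the second, with $\mu\le e^{-(|G|-g_0)^2/(4r^2)}$. The density of $G$ is at most $1/2$, so
$$I_1\le g_0\big(1+\log(1+U)\big)+2\int_0^\infty e^{-t^2/(8r^2)}\,dt\le Cr\log^{3/2}(2U).\tag{19}$$

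Finally, choose
$$r=c\min\Big\{1,\ \frac\kappa S\max\Big\{\frac U{\log^{3/2}(2U)},\ U^2\tau^2\Big\}\Big\}$$
with $c$ sufficiently small. Since $d\ge\kappa/2$, one of (18) and (19) gives $SI_1\le Ud/8$. Thus (17) cannot hold, and $R>r/16$. This proves (9). ∎

## References

[1] X. Fan, Y. Wang, Y. Huo, and Z. Tian, "1-bit compressive sensing for efficient federated learning over the air," arXiv:2103.16055, 2021.

[2] J. Geiping, H. Bauermeister, H. Dröge, and M. Moeller, "Inverting gradients: How easy is it to break privacy in federated learning?" *NeurIPS*, 2020.

[3] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," *IEEE ISIT*, 2020.

[4] A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis, and S. Avestimehr, "How much privacy does federated learning with secure aggregation guarantee?" *PoPETs*, 2023.

[5] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, 2013.

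[6] M. Genzel and P. Jung, "Recovering structured data from superimposed non-linear measurements," arXiv:1708.07451.

[7] V. Gandikota, A. Mazumdar, and S. Pal, "Recovery of sparse linear classifiers from mixture of responses," arXiv:2010.12087.

[8] A. Chen, A. De, and A. Vijayaraghavan, "Algorithms for learning a mixture of linear classifiers," *ALT*, 2022.

[9] I. Diakonikolas, D. M. Kane, and Y. Sun, "SQ lower bounds for learning mixtures of linear classifiers," arXiv:2310.11876.

[10] R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin, "Statistical learning guarantees for compressive clustering and compressive mixture modeling," arXiv:2004.08085.

[11] A. Belhadji and R. Gribonval, "Revisiting RIP guarantees for sketching operators on mixture models," *J. Mach. Learn. Res.*, 2024.

[12] C. Poon, N. Keriven, and G. Peyré, "The geometry of off-the-grid compressed sensing," arXiv:1802.08464.

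[13] "End-to-end secure aggregation for lightweight signSGD federated learning," arXiv:2612.13095.

[14] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, "Boosting the margin: A new explanation for the effectiveness of voting methods," *Ann. Statist.*, 1998.

[15] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," *NeurIPS*, 2010.

[16] V. Chernozhukov et al., "Double/debiased machine learning for treatment and structural parameters," *Econometrics J.*, 2018.

[17] D. Bilyk, F. Dai, and R. Matzke, "The Stolarsky principle and energy optimization on the sphere," *Constr. Approx.*, 2018.

[18] R. Alexander, "Geometric methods in the study of irregularities of distribution," *Combinatorica*, 1990.

[19] M. Charikar, "Similarity estimation techniques from rounding algorithms," *STOC*, 2002.

[20] P. Indyk and N. Thaper, "Fast image retrieval via embeddings," *Workshop on Statistical and Computational Theories of Vision*, 2003.

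[21] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, 2005.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
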